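\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal G}\newcommand{\V}{\mathcal V}\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}\newcommand{\B}{\mathcal B}\newcommand{\Sx}{\mathcal S}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\cl}{cl}\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Learning power grids from a bounded number of excited nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing guarantees for learning a meshed power grid from voltages forbid adjacent zero-injection nodes, so in a regular grid about half of the nodes must be excited. We show that the relevant quantity is instead the size of the vertex cuts between zero-injection and excited nodes. For any grid without dead ends, and arbitrarily correlated injections, we characterize all faithful grids that produce a given voltage covariance. For bounded degree the characterization is computable in polynomial time. It yields an exact threshold: among faithful grids, a well-connected $\Delta$-regular grid of any size is determined by $k$ non-adjacent excited nodes if and only if $k\ge\Delta$. Under the non-linear AC power flow, $\Delta$ noiseless voltage snapshots then suffice. For randomly perturbed susceptances and noisy meters, we prove a sample bound that is polynomial in the grid size and exponential in a depth parameter, and we show that the exponential is unavoidable. Expanders of large girth are learned from $\Delta$ excited nodes with polynomially many noisy samples.
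\end{abstract}
\begin{IEEEkeywords}
Zero-injection buses, topology learning, vertex cuts, faithfulness, sparse regression, smoothed analysis.
\end{IEEEkeywords}

\section{Introduction}
Nodal voltages are often the only measurements from which the operating topology of a grid can be inferred; see \cite{tutorial} for a survey. When every node has a fluctuating injection, the voltage covariance is invertible. The topology can then be read from the signs of its inverse \cite{bolognani,loopy}, or estimated by a convex program if the injection covariance is known \cite{rayas}. Nodes with zero injection make the covariance singular. For radial grids they can be handled by probing the leaves \cite{probing} or by measuring injections \cite{yuan}, but these methods depend on the tree structure. An unrestricted admittance matrix needs as many independent operating points as there are non-reference nodes, even with current measurements \cite{rin}.

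The closest work, and our starting point, is that of Deka, Doddi, Misra and Salapaka \cite{source}. They use non-negative regression to find the zero-injection nodes of a meshed grid and their neighbors from voltages alone. Their guarantees are asymptotic, and require every neighbor of a zero-injection node to be excited. The excited nodes and the reference must therefore cover every line. This leaves open how much excitation is actually needed, and what can be learned when whole regions of the grid, loops included, have none.

\subsection{Contribution}
We address both questions. Let $\Delta$ bound the degree of the zero-injection nodes.

\emph{First}, for any placement of excited nodes that leaves no dead end, the sparsest non-negative regression at a zero-injection node finds the span of its neighbors' voltages (Theorem~\ref{t:shadow}). These spans give an explicit polyhedral description of all faithful grids consistent with the data (Theorem~\ref{t:all}). Faithfulness means that the voltages satisfy no accidental linear relation, and it holds for almost all susceptances.

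\emph{Second}, a cut condition guarantees exact recovery of all lines at zero-injection nodes, under both DC and non-linear AC power flow (Theorems~\ref{t:cut} and \ref{t:ac}). It does not restrict adjacency or the distance to excited nodes. In well-connected regular grids it holds with $\Delta$ excited nodes, independently of the grid size. This number is optimal under faithfulness, and within a factor of about two of a limit that no method can pass (Theorem~\ref{t:threshold}).

\emph{Third}, we give a finite-sample guarantee at any known noise level (Theorem~\ref{t:noise}). It is polynomial on expanders (Theorem~\ref{t:expander}), and its exponential dependence on depth is necessary (Theorem~\ref{t:lower}).

Several ingredients are borrowed. The equality between generic ranks of harmonic coordinates and numbers of disjoint paths is due to Linial, Lov\'asz and Wigderson \cite{llw}. Hendrickx, Gevers and Bazanella \cite{hgb} use its directed analogue to identify networks of \emph{known} topology. Faithfulness comes from causal inference \cite{sgs}, where its quantitative form is known to be restrictive \cite{uhler}. We prove the quantitative form that we need, in the smoothed model of \cite{st}.

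Section~\ref{s:prelim} sets up the problem. Section~\ref{s:zero} treats lines at zero-injection nodes, and Section~\ref{s:excited} treats the other lines. Section~\ref{s:limits} contains the threshold and the lower bounds.

\section{Preliminaries}\label{s:prelim}
\subsection{Notation}
The grid is a connected simple graph $\G=(\V,\E)$ on $\V=\{0,\dots,N\}$, with susceptances $\beta_{uv}>0$ and unreduced weighted Laplacian $H$. The neighbors of $u$ form $\Gamma(u)$, and $\Gamma[u]=\Gamma(u)\cup\{u\}$. For $A\subseteq\V$, $\partial A$ is the set of nodes outside $A$ with a neighbor in $A$. We write $H[I,J]$ for a submatrix and $H[I]$ for $H[I,I]$. Matrix norms are spectral unless marked otherwise.

Node $0$ is the reference. The other nodes split into an unknown set $\Sx$ of $k\ge1$ excited nodes and a set $\U$ of zero-injection nodes, each of degree at most $\Delta$. We put $\B=\Sx\cup\{0\}$. A \emph{component} of $\U$ is a connected component of the subgraph it induces.

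\subsection{Power flow and harmonic coordinates}
The DC power flow is $p=H\theta$ with $\theta_0=0$ and $p_\U=0$. We assume only that $\Sigma_p=\Ex[p_\Sx p_\Sx^T]\succ0$. Let $\Sigma=\Ex[\theta\theta^T]$. The smallest eigenvalue $\lambda$ of $\Sigma[\Sx]$ satisfies $\lambda\ge\lambda_{\min}(\Sigma_p)/\|H\|^2>0$.

Define $x_v\in\mathbb R^{\B}$ by $x_b=e_b$ for $b\in\B$ and
\begin{equation}\label{e:balance}
\sum_{v}\beta_{uv}(x_u-x_v)=0\qquad(u\in\U).
\end{equation}
Then $\theta_v=x_v^T\theta_\B$. The entry $x_v(b)$ is the probability that the random walk with weights $\beta$, started at $v$, first meets $\B$ at $b$. Let $X$ have rows $x_v^T$, and let $x_I=(x_v)_{v\in I}$.

A \emph{relation} is a vector $c$ with $X^Tc=0$. Each $x_v$ has coordinate sum one, so relations have sum zero. For any $c$ of sum zero, $z=X^Tc$ has sum zero, and hence $z_0^2\le k\|z_\Sx\|^2$. Therefore
\begin{equation}\label{e:var}
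c^T\Sigma c=z_\Sx^T\Sigma[\Sx]z_\Sx\ge\frac{\lambda}{N+1}\|X^Tc\|^2 .
\end{equation}
So the relations can be read from the data: they are the vectors of sum zero in the kernel of $\Sigma$.

\subsection{Cuts and ranks}
A set $C$ \emph{separates} $I$ if every path from $I$ to $\B$ meets $C$, endpoints included. Let $r(I)$ be the least size of such a set. By Menger's theorem, $r(I)$ is also the largest number of vertex-disjoint paths from $I$ to $\B$. We call $I$ \emph{linked} if $r(I)=|I|$. Stopping the random walk on $C$ shows that
\begin{equation}\label{e:conv}
C\text{ separates }\{v\}\ \Longrightarrow\ x_v\in\conv x_C .
\end{equation}
Thus $\rank x_I\le r(I)$. The grid is \emph{faithful} if equality holds for all $I$. Almost all susceptances are faithful; this goes back to \cite{llw} and also follows from Lemma~\ref{l:moment} below.

Write $\cl(I)=\{v:x_v\in\spn x_I\}$.

\begin{lemma}\label{l:flat}
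In a faithful grid, for every $I$ there is a set $C$ of size $r(I)$ such that $x_C$ is a basis of $\spn x_I$ and $\cl(I)$ is the set of nodes that $C$ separates. Every $u\in\cl(I)\setminus C$ lies in $\U$ and has $\Gamma(u)\subseteq\cl(I)$.
\end{lemma}
\begin{proof}
Let $C$ be a smallest set separating $\cl(I)$. Faithfulness gives $|C|=\rank x_I=r(I)$. By \eqref{e:conv}, $\spn x_C\supseteq\spn x_I$, so $x_C$ is a basis of $\spn x_I$. By \eqref{e:conv} again, every node separated by $C$ lies in $\cl(I)$. Finally, a separated node outside $C$ is not in $\B$, and all its neighbors are separated.
\end{proof}

\subsection{Structure recovery problem}
An \emph{explanation} of $\Sigma$ is a grid on $\V$ with reference $0$, together with an excited set and a positive definite injection covariance, whose voltage covariance is $\Sigma$.

Some restriction on explanations is unavoidable. For $u\in\U$ and $0<t<1$, the matrix
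\begin{equation}\label{e:mesh}
H'=H-t\,\frac{He_ue_u^TH}{H(u,u)}
\end{equation}
is the Laplacian of a grid in which all neighbors of $u$ are joined to each other. Since $e_u^TH\theta=0$, it has the same voltages and the same injections as $H$. Our task is to find the faithful explanations. As in causal inference, this discards only a null set of parameters for each topology.

\section{Identifying zero-injection nodes and their lines}\label{s:zero}
\subsection{Structural assumptions}
\begin{assumption}[No dead ends]\label{a:dead}
No node of $\U$ is separated by a single other node.
\end{assumption}
If this fails, then by \eqref{e:conv} two nodes always have the same voltage, and the data cannot tell them apart. If it holds, every pair of nodes is linked, so the $x_v$ are distinct in a faithful grid. Our characterization needs nothing more. For exact recovery we use the following condition.

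\begin{assumption}[Cut condition]\label{a:cut}
If $A\subseteq\U$ and $|A|\ge2$, then $|\partial A|>\deg u$ for every $u\in A$.
\end{assumption}
Both assumptions follow from those of \cite{source}. There, nodes of $\U$ are non-adjacent, have degree at least two, and pairwise share at most one neighbor.

\subsection{Noiseless setting}
For $u\in\U$ let $\kappa(u)=r(\Gamma(u))\le\Delta$, and define the \emph{shadow} of $u$ by
\[
F(u)=\{v: r(\Gamma(u)\cup\{v\})=\kappa(u)\}.
\]
The shadow depends only on $\G$ and $\B$. In a faithful grid it equals $\cl(\Gamma(u))$. A pair of distinct nodes is \emph{admissible} if each of its members that lies in $\U$ has the other member in its shadow. All lines are admissible, and so are all pairs in $\B$.

We add a sparsity objective to the nodal regression of \cite{source}.

\smallskip\noindent\textbf{Sparsest nodal regression:}
\begin{equation}\label{e:reg}
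\min|I|\quad\text{s.t.}\quad I\subseteq\V\setminus\{u\},\ \ x_u\in\conv x_I .
\end{equation}
By \eqref{e:var}, the constraint says that a convex combination of $\theta_I$ predicts $\theta_u$ without error.

\begin{theorem}\label{t:shadow}
Let the grid be faithful and satisfy Assumption~\ref{a:dead}. Problem~\eqref{e:reg} is feasible if and only if $u\in\U$. Its optimal value is then $\kappa(u)$, and every optimal $I$ has $\cl(I)=F(u)$.
\end{theorem}

The optimal set need not consist of neighbors of $u$, but it always has the same span as they do. The next result shows that these spans capture the whole content of faithfulness.

\begin{theorem}\label{t:all}
Let the grid be faithful and satisfy Assumption~\ref{a:dead}. All explanations of $\Sigma$ have the same $\U$ and the same $X$. Let $\mathcal K$ be the polyhedral cone of weights $\beta'\ge0$ on the admissible pairs that satisfy
\begin{equation}\label{e:cone}
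\sum_v\beta'_{uv}(x_u-x_v)=0\qquad(u\in\U).
\end{equation}
The faithful explanations of $\Sigma$ are exactly the points of $\mathcal K$ whose support connects $\V$.
\end{theorem}

\begin{theorem}\label{t:cut}
Suppose that Assumption~\ref{a:cut} also holds. For each $u\in\U$, we have $F(u)=\Gamma[u]$, and $\Gamma(u)$ is the unique solution of \eqref{e:reg}. All faithful explanations have the same lines at $\U$, with the same susceptances up to one factor per component of $\U$. Any explanation, faithful or not, that changes the neighbors of $u\in\U$ strictly increases its degree.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:shadow}]
Let $I$ be feasible, so that $u\in\cl(I)$, and take $C$ from Lemma~\ref{l:flat}. By \eqref{e:conv}, the points $x_I$ lie in the simplex $\conv x_C$. If $u$ were in $C$, then $x_u$ would be a vertex of this simplex. It would then equal some $x_v$ with $v\in I$, contrary to distinctness. Hence
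\begin{equation}\label{e:inside}
u\in\cl(I)\setminus C .
\end{equation}
By the lemma, $u\in\U$ and $\spn x_{\Gamma(u)}\subseteq\spn x_I$. So $|I|\ge\kappa(u)$, and equality forces $\cl(I)=F(u)$.

Conversely, for $u\in\U$ the set $\Gamma(u)$ is feasible by \eqref{e:balance}. Its points have an affine hull of dimension $\kappa(u)-1$. Carath\'eodory's theorem gives a feasible subset of size at most $\kappa(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:all}]
All explanations have the same relations, so all have distinct harmonic coordinates. In any such grid, $\U$ is the set of nodes whose coordinate is a convex combination of the others, because the $e_b$ are the vertices of the probability simplex. The relations therefore determine $\U$. They also determine $x_u$, through the unique relation on $\B\cup\{u\}$ with coefficient one at $u$. Every explanation thus satisfies \eqref{e:cone}.

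An explanation has no dead ends, since its coordinates are distinct. If it is faithful, Theorem~\ref{t:shadow} computes its shadows from $X$, so they are those of $\G$. Its lines are therefore admissible.

Conversely, let $\beta'\in\mathcal K$ have connected support $\G'$ and Laplacian $H'$. The injections $p'=H'\theta$ vanish on $\U$, and $p'_\Sx$ is an invertible linear function of $\theta_\Sx$. So $\beta'$ is an explanation.

To see that it is faithful, fix $I$ and take $C$ from Lemma~\ref{l:flat}, applied to $\G$. If $u\in\cl(I)\setminus C$, then $u\in\U$ and $F(u)=\cl(\Gamma(u))\subseteq\cl(I)$. By admissibility, all neighbors of $u$ in $\G'$ lie in $\cl(I)$. A path of $\G'$ that starts in $I$ and avoids $C$ therefore stays in $\cl(I)\setminus C\subseteq\U$. Thus $C$ separates $I$ in $\G'$ too, and $|C|=\rank x_I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cut}]
Apply Lemma~\ref{l:flat} to $I=\Gamma(u)$ and put $A=\cl(I)\setminus C$. By \eqref{e:inside}, $u\in A$. Also $\partial A\subseteq C$ and $|C|=\kappa(u)\le\deg u$. Assumption~\ref{a:cut} forces $A=\{u\}$, and hence $C=\Gamma(u)$. So $\kappa(u)=\deg u$ and $F(u)=\Gamma[u]$.

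By Theorem~\ref{t:shadow}, an optimal set lies in $\Gamma(u)$ and has size $\deg u$, so it equals $\Gamma(u)$. The neighbors of $u$ in any explanation are feasible for \eqref{e:reg}, which proves the last claim. In a faithful explanation they lie in $F(u)$, so they equal $\Gamma(u)$. Since $x_{\Gamma(u)}$ is independent, \eqref{e:cone} fixes the susceptances at $u$ up to a factor. Adjacent nodes of $\U$ share a line, and so have the same factor.
\end{proof}

\textbf{Note:} Theorem~\ref{t:all} decides the status of every pair $e$, even when Assumption~\ref{a:cut} fails. The pair is a line in some faithful explanation if and only if some point of $\mathcal K$ has $\beta'_e>0$. It is absent from some faithful explanation if and only if the supports of the points with $\beta'_e=0$ together connect $\V$. Both facts follow by adding points of the cone, and both conditions can be tested by polynomially many linear programs.

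\subsection{Noisy setting}
With noise, linked sets must be independent by a margin. We obtain one when the susceptances are independent random variables in $(0,\beta_{\max}]$ with densities at most $\rho$. This covers small random perturbations of arbitrary nominal values. Put $\gamma=8\Delta\rho\beta_{\max}\ge1$.

\begin{lemma}\label{l:moment}
Suppose that $I$ is joined to $\B_1\subseteq\B$ by $|I|=|\B_1|$ disjoint paths, which meet $\B$ only at their ends and have $m$ edges in total. Then
\[
\Ex\,\big|\det X[I,\B_1]\big|^{-1/2}\le\gamma^{m/2}.
\]
\end{lemma}
The proof is in the Appendix. The bound does not depend on the part of the grid away from the paths. This suggests the following parameter. The \emph{depth} $\ell$ is the least integer such that every linked set $I$ with $|I|\le\Delta+1$ has $|I|$ disjoint paths to $\B$ with at most $\ell$ edges in total. Always $\ell\le|\U|$, and $\ell\le\Delta+1$ in the setting of \cite{source}.

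\begin{lemma}\label{l:margin}
Let $0<\eta<1$ and
\[
\delta=\frac{\eta^2}{2(N+1)^{2\Delta+2}\gamma^{\ell}},\qquad
\mu=\delta\sqrt{\frac{\lambda}{N+1}} .
\]
With probability at least $1-\eta$, the grid is faithful and
\begin{equation}\label{e:margin}
c^T\Sigma c\ge\mu^2\|c\|^2
\end{equation}
for every $c$ of sum zero supported on a linked set of size at most $\Delta+1$.
\end{lemma}
\begin{proof}
There are at most $(N+1)^{\Delta+1}$ such non-empty sets. For each, choose paths with at most $\ell$ edges. By Lemma~\ref{l:moment}, Markov's inequality and a union bound, with probability at least $1-\eta$ all the corresponding determinants have modulus at least $2\delta$.

A $j\times j$ submatrix of $X$ has squared Frobenius norm at most $j$. By the AM--GM inequality, the product of its $j-1$ largest singular values is at most $\sqrt e<2$. So each chosen submatrix has smallest singular value at least $\delta$. Now apply \eqref{e:var}. Faithfulness holds almost surely by Lemma~\ref{l:moment}.
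\end{proof}

We observe $T$ independent copies of $\tilde\theta=\theta+\xi$. The noise $\xi$ is independent of $\theta$, with $\xi_0=0$, mean zero and covariance $\Sigma_\xi$. Let $M^4\ge\max_v\Ex\tilde\theta_v^4$. Let $\hat\Sigma$ be the empirical second moment matrix minus a nominal noise covariance $\Sigma_\xi^0$. For $2\le|Z|\le\Delta+1$, solve the eigenvalue problem
\begin{equation}\label{e:q}
q(Z)=\min\{c^T\hat\Sigma[Z]c:\ \mathbf 1^Tc=0,\ \|c\|=1\},
\end{equation}
and let $\hat c^Z$ be a minimizer. Algorithm~\ref{alg} uses these quantities to solve \eqref{e:reg}. Its last step is explained in Section~\ref{s:excited}.

\begin{algorithm}
\caption{Topology learning by sparsest regression}\label{alg}
\textbf{Input:} $\hat\Sigma$, degree bound $\Delta$, thresholds $\mu,\tau$\\
\textbf{Output:} $\U$, the shadows, and an edge set $\hat\E$
\begin{algorithmic}[1]
\State Mark each $Z$ with $2\le|Z|\le\Delta+1$ and $q(Z)<\mu^2/2$.
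\ForAll{$u\in\V$}
\State Find a smallest $I\not\ni u$ such that $Z=I\cup\{u\}$ is a minimal marked set, and $\hat c^Z$ has one sign at $u$ and the opposite sign on all of $I$.
\State If $I$ exists, put $u$ in $\U$ and set $F(u)=I\cup\{v: I\cup\{v\}\text{ is marked}\}$.
\EndFor
\State $\hat\E\gets$ the admissible pairs with an endpoint in $\U$.\label{st:adm}
\State Add each pair $i,j\in\B$ that is not adjacent to a common component of $\U$ and has $\hat K(i,j)<-\tau$.\label{st:exc}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:noise}
Under Assumption~\ref{a:dead}, the following holds with probability at least $1-\eta$ over the susceptances. Put $\epsilon=\mu^4/(100M^2)$. If $\|\Sigma_\xi-\Sigma_\xi^0\|\le\epsilon/2$ and
\begin{equation}\label{e:T}
T\ge\frac{4N^2M^4}{\eta\epsilon^2}
=O\!\left(\frac{M^8}{\lambda^4}\,\frac{(N+1)^{16\Delta+22}\,\gamma^{8\ell}}{\eta^{17}}\right),
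\end{equation}
then, with probability at least $1-\eta$ over the samples, Algorithm~\ref{alg} returns $\U$ and all shadows exactly. Under Assumption~\ref{a:cut}, Step~\ref{st:adm} returns exactly the lines at $\U$.
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{l:margin}. The empirical second moment matrix has mean squared Frobenius error at most $N^2M^4/T$. By Markov's inequality, $\|\hat\Sigma-\Sigma\|\le\epsilon$ with probability at least $1-\eta$. Assume this bound.

We have $\Ex\theta_v^2\le M^2$. Applying \eqref{e:margin} to $e_s-e_0$ with $s\in\Sx$ gives $2\mu^2\le M^2$, so $\epsilon<\mu^2/2$. A linked set has $q\ge\mu^2-\epsilon$, and any other set has $q\le\epsilon$. So $Z$ is marked exactly when $x_Z$ is dependent.

Next we check the signs. Let $Z$ be minimal dependent, with unit relation $c$. For distinct $v,w\in Z$, the vector $c'=c-c_v(e_v-e_w)$ has sum zero and is supported on the linked set $Z\setminus\{v\}$. Moreover $c'^T\theta=-c_v(\theta_v-\theta_w)$. By \eqref{e:margin},
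\[
\mu(1-\sqrt2|c_v|)\le\mu\|c'\|\le2M|c_v| ,
\]
and so $|c_v|\ge\mu/(3M)$.

Restrict the form $\Sigma$ to the vectors of sum zero on $Z$. Its kernel is spanned by $c$. By \eqref{e:margin} on $Z\setminus\{v\}$ and interlacing, its second eigenvalue is at least $\mu^2$. Its value at $\hat c^Z$ is at most $2\epsilon$. Choose the sign of $\hat c^Z$ so that its angle $\varphi$ with $c$ is at most $\pi/2$. Then $\sin^2\varphi\le2\epsilon/\mu^2$, and
\[
\|\hat c^Z-c\|\le\sqrt2\sin\varphi\le\frac{\mu}{5M}.
\]
Hence $\hat c^Z$ and $c$ have the same signs.

Every set $I$ that passes the algorithm's test is therefore feasible for \eqref{e:reg}. Every optimal $I$ passes it, because $x_I$ is independent and all its convex coefficients are positive. Theorems~\ref{t:shadow} and \ref{t:cut} finish the proof.
\end{proof}

\textbf{Note:} If $\Sigma_\xi$ is known, any noise level is allowed. Taking $\Sigma_\xi^0=0$ gives a margin for unknown noise, as in \cite{source}. The proof also works with any smaller positive value of $\mu$, so bounds on $\ell$, $\gamma$ and $\lambda$ are enough to run the algorithm.

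\subsection{Non-linear AC power flow}
Give each line an admittance $y_{uv}=g_{uv}-\mathrm i\beta_{uv}$ with $g_{uv},\beta_{uv}>0$, and let $Y$ be the resulting Laplacian. As in \cite{source}, there are no shunts. The voltage phasors $V_v\neq0$ and the complex powers are related by $s_v=V_v\overline{(YV)_v}$. At a zero-injection node this gives $(YV)_u=0$ exactly, so no linearization is needed. Convexity is lost, however. We replace it by a search for a sparsest basis, as in dictionary learning \cite{sww}.

\begin{theorem}\label{t:ac}
Let Assumptions~\ref{a:dead} and \ref{a:cut} hold. Take $k$ noiseless snapshots whose vectors $(V_s-V_0)_{s\in\Sx}$ are linearly independent. For almost all admittances, $N^{O(\Delta)}$ arithmetic operations on these snapshots recover $\U$, the lines at $\U$, and their admittances up to one complex factor per component of $\U$.
\end{theorem}
\begin{proof}
For $A\subseteq\U$, the matrix $Y[A]$ is invertible because its real part is positive definite. So \eqref{e:balance}, with $y$ in place of $\beta$, defines complex vectors $x_v$, and \eqref{e:conv} holds with span in place of convex hull. The minors in Lemma~\ref{l:moment} are non-zero rational functions of the weights. Hence almost all $y$ are faithful, and Lemma~\ref{l:flat} holds for them. The relations are the vectors of sum zero that annihilate all $k$ snapshots. The rows $Y_u$, $u\in\U$, form a basis of the relations.

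Let $c=\sum_{u\in A'}a_uY_u$ with $|A'|\ge2$ and all $a_u\ne0$, and let $I$ be its support. Take $C$ from Lemma~\ref{l:flat} and put $A=\cl(I)\setminus C$. The relations supported on $\cl(I)$ form a space of dimension $|A|$, which contains the rows $Y_u$, $u\in A$. So $A'\subseteq A$. As $x_I$ is dependent,
\[
|I|\ge|C|+1\ge|\partial A|+1>\deg u+1\qquad(u\in A').
\]
Thus a combination of two or more rows has larger support than each row it uses.

Call a non-zero relation \emph{primitive} if it is not a combination of relations with smaller support size. By the last paragraph, the primitive relations are exactly the non-zero multiples of the rows $Y_u$. They are found by enumerating supports of size at most $\Delta+1$. In the row $Y_u$, the entry at $u$ has strictly the largest modulus, since it is the sum of at least two admittances from one open quadrant. This identifies $u$. The factors are matched along lines as in Theorem~\ref{t:cut}.
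\end{proof}

\section{Learning lines between excited nodes}\label{s:excited}
If $\B$ contains no line, the topology is already known and Step~\ref{st:exc} is omitted. Otherwise Theorem~\ref{t:all} shows that an assumption on $\Sigma_p$ is needed, since \eqref{e:cone} does not involve pairs in $\B$. We use the sign test of \cite{loopy,source}, which extends to adjacent zero-injection nodes as follows.

\begin{assumption}\label{a:loop}
$\Sigma_p$ is diagonal, with entries $\sigma_s^2\le\sigma_{\max}^2$. Every loop that uses a line with both ends in $\B$ contains at least four nodes of $\B$.
\end{assumption}
This also follows from the assumptions of \cite{source}. It does not restrict any other loop. Let $K$ be $\Sigma[\Sx]^{-1}$, extended symmetrically to $\B$ so that its rows sum to zero. Define $\hat K$ from $\hat\Sigma$ in the same way. Put $\tau=\min_{e\in\E}\beta_e^2/(2\sigma_{\max}^2)$.

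\begin{theorem}\label{t:overall}
Let Assumptions~\ref{a:dead}--\ref{a:loop} hold. In the hypotheses of Theorem~\ref{t:noise}, replace $\epsilon$ by $\min\{\epsilon,\lambda/2,\tau\lambda^2/(3\sqrt k)\}$. Then Algorithm~\ref{alg} returns $\hat\E=\E$, with the same probabilities.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the Kron reduction of $H$ to $\B$ \cite{kron}. It is a Laplacian, and $\Lambda(i,j)<0$ exactly when $i\neq j$ are joined by a path with all interior nodes in $\U$. Since $p_\Sx=\Lambda[\Sx]\theta_\Sx$,
\[
K(i,j)=\sum_{s\in\Sx}\Lambda(i,s)\Lambda(s,j)/\sigma_s^2 .
\]
If $i$ and $j$ are adjacent to a common component of $\U$, Assumption~\ref{a:loop} excludes the line $(ij)$. Suppose they are not, so that $\Lambda(i,j)=H(i,j)$.

If $(ij)\notin\E$, all terms of the sum are non-negative. If $(ij)\in\E$, a non-zero term with $s\ne i,j$ would give paths from $s$ to $i$ and to $j$ that use no common component of $\U$. These would close a loop with three nodes of $\B$. So only the terms $s\in\{i,j\}$ remain, and $K(i,j)\le-2\tau$.

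Finally, $\|\hat\Sigma[\Sx]^{-1}-\Sigma[\Sx]^{-1}\|\le2\epsilon/\lambda^2$. Each off-diagonal entry of $\hat K-K$ thus has modulus at most $2\sqrt k\epsilon/\lambda^2<\tau$.
\end{proof}

\textbf{Computational complexity:} Forming $\hat\Sigma$ takes $O(TN^2)$ operations. For fixed $\Delta\ge2$, the rest of Algorithm~\ref{alg} takes $O(N^{\Delta+1})$.

\section{How much excitation is needed}\label{s:limits}
\subsection{Number of excited nodes}
Let $\G$ be $\Delta$-regular with $\Delta\ge3$. Call it \emph{well-connected} if, whenever the removal of at most $\Delta$ nodes splits the rest into two non-empty sets with no line between them, one of the sets is a single node. Such a graph is $\Delta$-connected.

\begin{theorem}\label{t:threshold}
Let $\G$ be well-connected, with faithful susceptances, and let $\B$ be any set of $k+1$ pairwise non-adjacent nodes.
\begin{enumerate}
\item[(a)] If $k\ge\Delta$, Assumptions~\ref{a:dead} and \ref{a:cut} hold, and every faithful explanation has topology $\G$.
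\item[(b)] If $k<\Delta$, a faithful grid with another topology has the same $\Sigma$ and $\Sigma_p$.
\item[(c)] If $k\le\Delta/2-1$, a proper connected spanning subgraph of $\G$, suitably weighted, has the same $\Sigma$ and $\Sigma_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption~\ref{a:dead} holds since $\G$ is $2$-connected and $|\B|\ge2$.

(a) Suppose $A\subseteq\U$, $|A|\ge2$ and $|\partial A|\le\Delta$. Some $b\in\B$ lies outside $A\cup\partial A$. By well-connectedness it is the only node outside. Then $\B\setminus\{b\}\subseteq\partial A=\Gamma(b)$, a contradiction. Every line has an endpoint in $\U$, so Theorem~\ref{t:cut} gives the whole topology.

(b) By Menger's theorem, every set of $k+1\le\Delta$ nodes is linked. So every shadow equals $\V$, and every pair is admissible. By Theorem~\ref{t:all}, the grid \eqref{e:mesh} is faithful. It has a new line, since otherwise $\Gamma[u]$ would be a clique and the connected regular graph $\G$ would be complete.

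(c) Fix a spanning tree. There are $\Delta(N+1)/2-N>kN$ other lines. Hence some non-zero $\omega$ supported on them solves the $kN$ equations
\[
\sum_v\omega_{uv}\big(x_u(s)-x_v(s)\big)=0\qquad(u\ne0,\ s\in\Sx).
\]
We may assume that $\omega$ has a negative entry. The weights $\beta+t\omega$ give the same voltages and injections. Increase $t$ until a weight first vanishes.
\end{proof}

\subsection{Number of samples}
Call $\G$ an \emph{$h$-expander}, where $0<h\le1$, if $|\partial A|\ge h|A|$ whenever $|A|\le2|\V|/3$.

\begin{lemma}\label{l:depth}
A $\Delta$-regular $h$-expander has depth $\ell=O(\Delta^2h^{-1}\log N)$ for every choice of $\B$.
\end{lemma}
The proof is in the Appendix.

\begin{theorem}\label{t:expander}
Let $\G$ be a $\Delta$-regular $h$-expander with $\Delta\ge3$ and girth greater than $\Delta+\Delta/h$. Let $\B$ be any $\Delta+1$ pairwise non-adjacent nodes. Suppose that the susceptances are independent, lie in a fixed compact subinterval of $(0,\infty)$ and have bounded densities. Suppose that $\Sigma_\xi$ is known, and that $\|\Sigma_p^{-1}\|$ and the fourth moments of the nodal injections and noises are bounded. For fixed $\Delta$ and $h$, Algorithm~\ref{alg} recovers $\G$ with probability at least $1-2\eta$, with time and samples polynomial in $N$ and $1/\eta$.
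\end{theorem}
\begin{proof}
Let $A$ be the smaller side of a cut with at most $\Delta$ nodes. Then $|A|\le\Delta/h$, so $A\cup\partial A$ induces a forest. At least $\Delta|A|-(|A|-1)$ of its lines touch $A$, and it has at most $|A|+|\partial A|-1$ lines. Hence $|\partial A|\ge(\Delta-2)|A|+2$, which forces $|A|=1$. So $\G$ is well-connected, and Theorem~\ref{t:threshold}(a) applies.

In \eqref{e:T}, $\gamma^\ell$ is polynomial in $N$ by Lemma~\ref{l:depth}, and $1/\lambda$ is bounded. The entries of the inverse reduced Laplacian are at most $N/\min_e\beta_e$, so we may take $M=O(N)$.
\end{proof}

For each $\Delta\ge3$ and a suitable $h$, a large random $\Delta$-regular graph meets these hypotheses with probability bounded away from zero \cite{boll1,boll2}. In particular, three excited nodes suffice for arbitrarily large cubic grids.

We now show that the factor $\gamma^{O(\ell)}$ in \eqref{e:T} cannot be replaced by a polynomial. For $n\ge2$, the \emph{tube} has nodes $(a,j)$ with column $a\in\mathbb Z_5$ and layer $0\le j\le n$. Lines join $(a,j)$ to $(a,j+1)$, and also to $(a+1,j)$ when $j\ge1$. Layer $0$ is $\B$. This grid is planar, with $k=\Delta=4$ and $n\le\ell\le5n$.

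\begin{theorem}\label{t:lower}
The tube satisfies Assumptions~\ref{a:dead} and \ref{a:cut}. Let its susceptances lie in $[1,2]$, let $\Sigma_p$ be the identity, and let the meters have independent Gaussian noise of variance $\nu^2$. Any method that recovers each labelling of the tube with probability at least $3/4$ needs
\[
T\ge\nu^2\alpha^{-2n}/1024,\qquad\alpha=1-5/512 .
\]
This holds for fixed and for random susceptances.
\end{theorem}
\begin{proof}
Let $A\subseteq\U$ with $|A|\ge2$. A column that meets $A$ has a node of $\partial A$ just below its lowest node of $A$. A column that misses $A$ has at least as many nodes in $\partial A$ as an adjacent column has in $A$. It follows that $|\partial A|\ge5$, unless $A$ consists of two adjacent nodes of layer $n$. In that case $|\partial A|=4$ and both degrees are $3$. This proves Assumption~\ref{a:cut}. Since no node of $\U$ has degree one, Assumption~\ref{a:dead} follows.

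Each step of the random walk has probability at least $1/8$. From layer $j+1$, the walk therefore first reaches layer $j$ at any prescribed node with probability at least $8^{-3}$. So the oscillation of $\theta$ on layer $j+1$ is at most $\alpha$ times its oscillation on layer $j$. On layer $0$, the squared oscillation is at most $2\|\theta_\Sx\|^2$. Effective resistances within $\B$ are at most $4$, which gives $\Ex\|\theta_\Sx\|^2\le256$.

Exchange the labels of $(0,n)$ and $(1,n)$. This changes the edge set, and the new voltages $\theta'$ satisfy $\Ex\|\theta-\theta'\|^2\le1024\,\alpha^{2n}$. By convexity of the Kullback--Leibler divergence, the two laws of $T$ noisy samples have divergence at most $512\,T\alpha^{2n}/\nu^2$. The same bound holds after averaging over the susceptances. Recovery of both grids needs total variation at least $1/2$, and so, by Pinsker's inequality, divergence at least $1/2$.
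\end{proof}

\section{Conclusion}
What voltages reveal about a region without injections is governed by the vertex cuts around it. Under faithfulness, we described all explanations of the voltage covariance, and showed that $\Delta$ excited nodes are necessary and sufficient in well-connected $\Delta$-regular grids. Distance from the excited nodes affects the number of samples needed, and can do so exponentially.

Two questions remain. If one asks for the explanation with the fewest lines, the threshold lies between about $\Delta/2$ and $\Delta$, and we have not determined it. Also, the exponents in \eqref{e:T} are far from practical, and we have not tested the algorithm numerically. Sharper bounds for lattice-like grids would be of particular interest.

\appendix
\subsection{Proof of Lemma~\ref{l:moment}}
Put $I'=I\cup(\B\setminus\B_1)$. Since $I\cap\B\subseteq\B_1$, we have $|I'|=|\B|$ and $\det X[I',\B]=\pm\det X[I,\B_1]$.

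Form the square matrix whose rows are those of $H[\U,\V]$, followed by $e_v^T$ for $v\in I'$. Multiply it on the right by the matrix whose columns are $e_u$ for $u\in\U$, followed by those of $X$. The second matrix has determinant $\pm1$. By \eqref{e:balance}, the product is block triangular, with diagonal blocks $H[\U]$ and $X[I',\B]$. Hence
\begin{equation}\label{e:minor}
\det X[I,\B_1]=\pm\frac{\det H[\U,\V\setminus I']}{\det H[\U]} .
\end{equation}

Let $P$ be the set of path edges. Let $W$ be the set of path nodes in $\U$, and $W'$ the set of path nodes outside $I$. Then $|W|=|W'|=m$, and $\V\setminus I'$ is the disjoint union of $\U\setminus W$ and $W'$. Condition on all susceptances outside $P$.

Each $\beta_e$ enters $H$ through a matrix of rank one. The numerator of \eqref{e:minor} is therefore affine in each $\beta_e$, $e\in P$. These variables occur only in the block $H[W,W']$. By Laplace expansion, the part of degree $m$ comes only from the term $\pm\det H[W,W']\det H[\U\setminus W]$. The contribution of $P$ to $H[W,W']$ is $D_W\operatorname{diag}(\beta_P)D_{W'}^T$, where $D_W$ and $D_{W'}$ are the rows $W$ and $W'$ of the signed incidence matrix of $P$. Ordered along the paths, both are triangular with diagonal entries $\pm1$. So the numerator equals
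\[
\pm f(\beta_P)\det H[\U\setminus W],
\]
where $f$ is affine in each variable and has coefficient one on $\prod_{e\in P}\beta_e$.

Since $H[\U]\succ0$, the inequalities of Fischer and Hadamard give
\[
\det H[\U]\le\det H[\U\setminus W]\prod_{w\in W}H(w,w).
\]
Thus $|\det X[I,\B_1]|\ge|f(\beta_P)|/(\Delta\beta_{\max})^m$.

For any real $a$, the density bound gives
\[
\Ex|\beta_e-a|^{-1/2}\le\int_{-1/(2\rho)}^{1/(2\rho)}\rho|t|^{-1/2}\,dt=\sqrt{8\rho}.
\]
Write $f=\beta_ef_1+f_0$, where $f_0$ and $f_1$ do not involve $\beta_e$. Then $f_1$ has the same form as $f$ in $m-1$ variables, and is almost surely non-zero. Integrating over $\beta_e$ gives $\Ex|f|^{-1/2}\le\sqrt{8\rho}\,\Ex|f_1|^{-1/2}$. By induction, $\Ex|f|^{-1/2}\le(8\rho)^{m/2}$, which proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{l:depth}}
We show that augmenting paths are short, as in \cite{motwani}. Split each node $v$ into $v^-$ and $v^+$. Add an arc $v^-\to v^+$ for each node, and an arc $u^+\to v^-$ for each ordered pair of neighbors, all of capacity one.

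We claim that at least $h|R|/3$ arcs leave any set $R$ of split nodes with $|R|\le|\V|$. Let $R^\pm=\{v:v^\pm\in R\}$.
\begin{itemize}
\item If $|R^-|\ge2|R^+|$, then at least $|R^-|-|R^+|\ge|R|/3$ arcs $v^-\to v^+$ leave $R$.
\item If $|R^+|\ge2|R^-|$, then by regularity at least $\Delta(|R^+|-|R^-|)\ge|R|/3$ arcs $u^+\to v^-$ leave $R$.
\item Otherwise $|R|/3<|R^+|<2|\V|/3$. Each $v\in\partial R^+$ gives its own leaving arc: $v^-\to v^+$ if $v\in R^-$, and an arc into $v^-$ if not. There are at least $h|R|/3$ such nodes $v$.
\end{itemize}

Let $I$ be linked, with $|I|\le\Delta+1$. Consider an integral flow of value $j<|I|$ from the unit sources $\{v^-:v\in I\}$ to the unit sinks $\{b^+:b\in\B\}$. An augmenting path exists. Let $d$ be its least length, and let $R_t$ be the set of split nodes within residual distance $t$ of the unused sources. For $t<d$ we have $|R_{t+1}|>|R_t|$.

The net flow out of $R_t$ is at most $j\le\Delta$. So if $|R_t|\le|\V|$, at least $h|R_t|/3-\Delta$ residual arcs leave it. Each split node is incident with $\Delta+1$ arcs. Hence
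\[
|R_{t+1}|\ge\Big(1+\frac{h}{6(\Delta+1)}\Big)|R_t|\quad\text{if }\frac{6\Delta}{h}\le|R_t|\le|\V| .
\]
For some $t_0=O(\Delta h^{-1}\log N)$, it follows that $d\le t_0$ or $|R_{t_0}|>|\V|$.

Reversing all arcs and exchanging the signs preserves the network, so the same holds for the search backwards from the unused sinks. There are $2|\V|$ split nodes, so two sets of size greater than $|\V|$ intersect. Therefore $d\le2t_0$.

Starting from the zero flow, $|I|$ augmentations give a flow of value $|I|$ on at most $2(\Delta+1)t_0$ arcs. Its path decomposition gives the required disjoint paths from $I$ to $\B$. \hfill$\square$

\end{document}
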